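# Randomly Initialized Alternating Least Squares Can Diverge in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating least squares (ALS) is a standard method for matrix completion. Its near-linear sample guarantees rely on a spectral initialization together with resampling or regularization. It has been open whether plain ALS from a random start also succeeds with $n\,\mathrm{polylog}(n)$ observed entries. We show that it can fail. For every sample size between $n\,\mathrm{polylog}(n)$ and $n\exp(c\sqrt{\log n})$, we construct an $n\times n$ matrix of rank two, with constant incoherence and condition number, on which the error of ALS tends to infinity with probability at least $1/2-o(1)$. The proof follows the entire trajectory, with the same observations used at every step.

## 1 Introduction

Matrix completion is the problem of recovering a rank-$r$ matrix $M\in\mathbb R^{n\times n}$ from its entries in a set $\Omega$, which contains each position independently with probability $p$. The usual factored objective is

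$$\min_{U,V\in\mathbb R^{n\times r}}\ \sum_{(i,j)\in\Omega}(M_{ij}-u_i\cdot v_j)^2,\tag{1}$$

where $u_i$ and $v_j$ are the rows of $U$ and $V$. Let $\kappa$ be the ratio of the largest and smallest nonzero singular values of $M$. The matrix is $\mu$-incoherent if all rows of its two singular vector matrices have squared norm at most $\mu r/n$. Nuclear norm minimization recovers such a matrix with high probability once $np\ge C\mu r\log^2n$ [1].

For large matrices, (1) is commonly minimized by ALS, which solves for $U$ and $V$ in turn [2]. Variants of ALS provably converge from a spectral initialization [3, 4, 5]. Lee and Stöger [6] proved that plain ALS converges from a *random* start in rank-one Gaussian matrix sensing, with a near-linear number of measurements, and asked about higher rank and matrix completion. For completion, the question is the following.

> Does plain ALS from a random start recover every incoherent matrix with high probability once $np\ge\mathrm{poly}(\mu,r,\kappa,\log n)$?

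Our main result is that it does not, even when $\mu$, $r$ and $\kappa$ are constants. Let $\hat M_t$ be the estimate after $t$ steps of Algorithm 1.

**Theorem 1 (Divergence of ALS).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $n$ be large and*

$$(\log n)^{C_0}\le np\le\exp(c_0\sqrt{\log n}).$$

*Then there is a rank-two matrix $M\in[0,1]^{n\times n}$ with $\mu\le6$ and $\kappa\le2$ such that, over the draw of $\Omega$ and the initialization:*

*(a) With probability $1-o(1)$, $\|\hat M_t-M\|_{\max}\ge np$ for all $\log n\le t\le(np)^{0.1}$.*

*(b) With probability at least $1/2-o(1)$, this bound holds for all $t\ge\log n$, and $\|\hat M_t-M\|_{\max}\to\infty$ as $t\to\infty$.*

*On each event, all least squares problems up to the times in question have unique solutions.*

Thus a high-probability guarantee that covers all such matrices needs more than $n\exp(c_0\sqrt{\log n})$ samples. This exceeds $n\log^Cn$ for every $C$. Table 1 compares the theorem with earlier analyses.

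**Table 1.** Results on ALS for constant $\mu,r,\kappa$.

| Reference | Problem | Start | Changes to ALS | Outcome |
|---|---|---|---|---|
| [3, 4] | completion | spectral | fresh samples, clipping or smoothing | converges with $\tilde O(n)$ samples |
| [5] | completion | spectral | incoherence penalty | converges with $\tilde O(n)$ samples |
| [6] | rank-one sensing | random | none | converges with $\tilde O(n)$ samples |
| This work | rank-two completion | random | none | can diverge with $ne^{c\sqrt{\log n}}$ samples |

**Notations.** Put $L=\log n$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le L^CY$, and $X\succ Y$ if $X\ge L^{-C}Y$, for an absolute constant $C$. We write $X\asymp Y$ if both hold. These exponents never depend on $C_0$, which is fixed last. "W.h.p." means with probability $1-o(1)$.

We regard $\Omega$ as a bipartite graph on rows and columns, with symmetric adjacency matrix $A$. For a matrix $X$ built from $A$, we write $\bar X=\mathbb EX$. A *field* is a scalar or vector function on the vertices, extended by zero where it is not specified. Matrices act on each coordinate of a field, $|F|$ is its pointwise norm, and inequalities between fields or matrices are entrywise. Indicators are $\mathbf 1_S$ and $\mathbf 1_k$. A vector in $\mathbb R^2$ is $w=w^{(1)}e_1+w^{(2)}e_2$.

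## 2 Motivation: power iterations and a runaway row

> **Algorithm 1: ALS with rank two.**
> Draw the column vectors $v_j\sim N(0,I_2)$ independently. For $t=1,2,\dots$:
> - If $t$ is odd, minimize (1) over $U$. If $t$ is even, minimize (1) over $V$.
> - Set $\hat M_t=UV^\top$.

Applying an invertible $2\times2$ matrix to all vectors of the latest factor leaves later estimates unchanged. We call this a *change of basis*. In particular, orthonormalizing between steps does not affect Theorem 1.

Let $d=pN$, where $N=\Theta(n)$ is chosen below. Let $B$ be the symmetric matrix with $B_{ij}=A_{ij}M_{ij}/d$ for a row $i$ and a column $j$. For a field $w$ on one side of the graph and a vertex $k$ on the other, define

$$G=\frac1N\sum_lw_lw_l^\top,\qquad G_k=\frac1d\sum_lA_{kl}w_lw_l^\top,\qquad\Gamma_k=GG_k^{-1}.$$

A pseudoinverse is used if $G_k$ is singular. The least squares solution at $k$ is $G_k^{-1}(Bw)(k)$. After the change of basis $G$, the iterates obey

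$$W_{t+1}(k)=\Gamma_k\,(BW_t)(k),\tag{2}$$

where $W_0$ is the initialization and $\Gamma_k$ is computed from $W_t$. While $\Gamma_k\approx I$, this is power iteration on $B$.

The following informal calculation shows how the iteration can fail. Fit a rank-one model to the all-ones matrix, with degrees about $d$. Suppose that every row has value $1$ except for one row of value $h$. The columns adjacent to that row receive $(h+d)/(h^2+d)$, so its next value is

$$h^+=\frac{h^2+d}{h+d}.$$

If $h<-d$, the row runs off to $-\infty$.

The difficulty is to reach such a state from a random start, because a row larger than $\sqrt d$ inflates its neighbours' Gram matrices and damps its own growth. Rank two provides a way around this. One coordinate of the iterate can consist mostly of sampling noise, and a row of ordinary size relative to this noise is not damped. If the noise then collapses within two steps, the row is left far above the signal underneath.

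## 3 The counterexample

### 3.1 The matrix

Put $\rho=2/\sqrt d$. Choose an integer $N\in[n/10,n/5]$ and an odd integer $\tau=(1+o(1))L/\log d$ such that

$$\nu:=\rho^\tau\in[1,2]\cdot N^{-1/2}d^{-0.4}.\tag{3}$$

Appendix A shows that this is possible. Define

$$q=\frac{n-N}{N}\in[4,9],\quad s=d^{-2.6/\tau},\quad b=\frac sq,\quad a=L^{-2},\quad\delta=d^{-0.09},\quad\sigma_t=\rho^t+n^{-1/2}.$$

For small $c_0$ we have $0.9\le s\le1-1/L$.

Split the rows into $I_1,I_2$ and the columns into $J_1,J_2$, with $|I_1|=|J_1|=N$. *Block $\ell$* is $I_\ell\cup J_\ell$. Fix a special row $o\in I_1$, and set $M_{ij}=u_i^*\cdot v_j^*$, where

$$u_i^*=\begin{cases}(1,0)&i\in I_1\setminus\{o\},\\(1,a)&i=o,\\(0,b)&i\in I_2,\end{cases}\qquad v_j^*=e_\ell\quad(j\in J_\ell).$$

So $M$ consists of two constant blocks joined by one row. Its singular values are $(1+o(1))N$ and $(1+o(1))sN$. The rows of its singular vector matrices have squared norm at most $(1+o(1))/N$. Hence $\kappa\le2$ and $\mu\le6$.

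### 3.2 Phase I: power iterations on the sampling noise

Let $\tilde B$ be the matrix $B$ with $s=1$ and $a=0$. Define an auxiliary field by $Y_0=W_0$ and

$$Y_{t+1}(k)=\Gamma_k(\tilde BY_t)(k),$$

with the same $\Gamma_k$ as in (2). This field lets us follow block 2 at its own, smaller scale. The next theorem is proved in Appendix B.

**Theorem 2 (Phase I).** *W.h.p., for all $t\le\tau$,*

$$\|W_t-B^tW_0\|_\infty+\|Y_t-\tilde B^tW_0\|_\infty\prec d^{-0.49}\sigma_t,$$

*and $\max_k\|\Gamma_k-I\|\prec d^{-1/2}$ at all times $t<\tau$.*

**Connection to previous work.** Viewing ALS as a perturbed power method is central to [3, 4]. Comparison with exact power iterates from the same initial point is used for canonical correlation analysis in [7]. We also use the leave-one-out method of [8, 9]. The latter paper exploits sign symmetry to analyze a random start. Our setting requires control for up to $\log n/\log\log n$ steps, so a constant-factor loss per step is too large. We avoid it by dominating perturbations entrywise with a nonnegative matrix whose noise rate is $(1+O(L^{-2}))\rho$.

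### 3.3 Phase II: formation of a spike

At time $\tau$, the first coordinate has found block 1 and the second is dominated by noise. In the next two steps this noise collapses. Two more steps remove the disturbance around $o$, leaving one exceptional row. The proof is in Appendix C.

**Theorem 3 (Phase II).** *W.h.p., after a change of basis, the iterate at time $\tau+4$ satisfies*

$$u_i=u_i^*+O_\prec(\delta)\quad(i\ne o),\qquad u_o=(1+O_\prec(\delta),\,h),\qquad|h|\asymp d^{1.2}.$$

*With probability $1/2+o(1)$, this holds with $h<0$.*

### 3.4 Phase III: divergence

Let $\mathcal H$ be the set of columns adjacent to $o$, and let $\mathcal H_2=\mathcal H\cap J_2$. The last phase is deterministic on the *typical* graphs defined in Appendix A, which occur w.h.p. The proof is in Appendix D.

**Theorem 4 (Phase III).** *Suppose the graph is typical and the iterate is as in Theorem 3. For the next $d^{0.15}$ pairs of steps, every estimated entry $(o,j)$ with $j\in J_2\setminus\mathcal H$ has magnitude at least $d^{1.1}/2$. If $h<0$, this holds forever and these entries tend to $-\infty$.*

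Since $np\le10d$ and $\tau+5\le L$, Theorems 3 and 4 imply Theorem 1. Their proofs also show that each Gram matrix encountered is nonsingular.

**Remarks.** The matrix depends on $n$ and $p$, but not on $\Omega$ or the initialization. The result is asymptotic and worst-case, and we have not optimized $C_0$. It makes no claim about ridge penalties, clipping, or sampling rates above the stated range. The construction ends at $\exp(\Theta(\sqrt L))$ because it needs $s^\tau=d^{-2.6}$ with $s$ bounded below, which requires $(\log d)^2=O(L)$.

## A Parameters and graph estimates

### A.1 Choice of $N$ and $\tau$

Let $F(N,\tau)=(2/\sqrt{pN})^\tau N^{1/2}(pN)^{0.4}$. At $N=\lfloor n/5\rfloor$, take the least odd $\tau$ with $F\le1$. Then $F>4/d$ and

$$\tau=(1+o(1))L/\log d\ge(\log d)/(2c_0^2).$$

Decreasing $N$ to $\lceil n/10\rceil$ multiplies $F$ by at least $1.9^{\tau/2-0.9}\ge d$, for small $c_0$. Each unit decrease multiplies it by $1+o(1)$. So some $N$ gives $F\in[1,2]$, which is (3).

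We will repeatedly use $d=n^{o(1)}$, $3^\tau=n^{o(1)}$, and

$$n^{-1/2}=\Theta(d^{0.4}\rho^\tau)=\Theta(d^{-0.1}\rho^{\tau-1})=\Theta(d^{-0.6}\rho^{\tau-2}).\tag{4}$$

### A.2 Typical graphs

Call the graph *typical* if it has the following properties.

- **(G1)** The number of neighbours of each vertex in each block is $1+O(\sqrt{L/d})$ times its expectation.
- **(G2)** Each $I_\ell\times J_{\ell'}$ submatrix of $A-\bar A$ has norm at most $2(1+2d^{-1/4})\sqrt{p\max(|I_\ell|,|J_{\ell'}|)}$.
- **(G3)** The ball of radius $R=\lceil10\log d\rceil$ around $o$ is a tree.

All three hold w.h.p. Chernoff's bound gives (G1).

For (G2) we use [10, Theorem 4.8 and Remark 4.12]. Let $X$ be a symmetric $m\times m$ matrix whose upper-triangular entries are independent, centered and bounded by one. If $v=\max_i\sum_j\mathbb EX_{ij}^2$, then

$$\Pr\big(\|X\|\ge2(1+\epsilon)\sqrt v+x\big)\le m^2e^{-\epsilon x^2/C}\qquad(0<\epsilon\le1,\ x\ge0).$$

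Apply this to the symmetric dilation of each submatrix, with $\epsilon=d^{-1/4}$ and $x=d^{1/4}$.

If (G3) fails, some path from $o$ of length at most $2R$ has an extra edge from its end to an earlier vertex. This has probability at most $\sum_{m\le2R}(np)^mmp=n^{O(c_0^2)-1}$.

From now on the graph is typical. Put

$$E=B-\bar B,\qquad T=\frac{A-\bar A}{\sqrt d},\qquad Q=\frac{A+\bar A}d,\qquad P=\tilde B+2aQ.$$

Let $B_2$ be the restriction of $B$ to block 2. Set $\beta=(a/d)\mathbf 1_{\mathcal H_2}$ and $\omega(k)=d^{-\mathrm{dist}(o,k)/2}$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1_{J_1}^\perp$.

**Lemma 5.** *Let $X\in\{B,\tilde B,B_2,P\}$ and $1\le t\le\tau+3$. Then $\|(X-\bar X)^t\|\le2\rho^t$. For each vertex $k$, the remainder $f=X^t\mathbf 1_k-(X-\bar X)^t\mathbf 1_k$ satisfies*

$$\|f\|_2=O(n^{-1/2}),\qquad\|f\|_\infty\le n^{-0.9},\qquad\|f-\bar XX^{t-1}\mathbf 1_k\|_2=O(\rho n^{-1/2}).$$

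*Also, $\|B_2-\bar B_2\|\le0.6\rho$.*

*Proof.* By (G2), the centered diagonal blocks have norms at most $(1+2d^{-1/4})\rho$ and $(2+o(1))/\sqrt{qd}\le0.6\rho$. The terms carrying a factor $a$ add $O(a\rho)$. Since $(1+O(a))^t\le2$, the norm bounds follow.

The matrices $X$ and $\bar X$ are symmetric and nonnegative, with row sums at most $1+O(a)$. The entries of $\bar X$ are $O(1/n)$, and hence so are those of $\bar XX^r\mathbf 1_k$. Now use

$$f=\sum_{r<t}(X-\bar X)^{t-1-r}\bar XX^r\mathbf 1_k,$$

together with $\|X-\bar X\|\le2\rho$ and $\|X-\bar X\|_{\infty\to\infty}\le3$. ∎

**Lemma 6.**

*(a) For $k$ in block 1 and $t\le\tau$, $\|E^t\mathbf 1_k\|_2\succ\rho^t$.*

*(b) For $k\in I_1$ and odd $t\le\tau$, we have $\langle\mathbf 1_{J_1},B^t\mathbf 1_k\rangle=1+O_\prec(d^{-1/2})$ and*

$$\|\Pi B^t\mathbf 1_k-E^t\mathbf 1_k\|_2+n^{-1/2}|\langle\mathbf 1_{J_2},E^t\mathbf 1_k\rangle|\prec d^{-0.1}\rho^t.$$

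*(c) For $k\in I_2$, $\big\|\tilde B^\tau\mathbf 1_k-\mathbf 1_{J_2}/|J_2|\big\|_2\prec d^{-0.4}n^{-1/2}$.*

*(d) We have $B_2\omega\le\rho\omega+d^{-3}$, and $B_2^m\beta=O(\rho^{m+1}(\omega+d^{-3}))$ for $m\le\tau+2$.*

*Proof.* (a) Block 1 has minimum degree at least $(1-a)d+1$. Counting closed walks that lift to closed walks in its universal cover gives

$$\|B^t\mathbf 1_k\|_2^2\ge\frac1{t+1}\binom{2t}t\frac{((1-a)d)^t}{d^{2t}}\succ\rho^{2t}.$$

Lemma 5 and (4) give the claim for $t<\tau$. For $t=\tau$, use $\|E^{\tau-1}\mathbf 1_k\|_2^2\le\|E^\tau\mathbf 1_k\|_2\|E^{\tau-2}\mathbf 1_k\|_2$.

(b) Let $m_\ell(t)$ be the sum of $B^t\mathbf 1_k$ over block $\ell$. Only row $o$ joins the blocks, and $(B^t\mathbf 1_k)(o)=O(\sigma_t)$. Therefore

$$m_1(t+1)=(1+O_\prec(d^{-1/2}))m_1(t)+O(1/d),\qquad m_2(t+1)\le s(1+a)m_2(t)+O(\sigma_t).$$

It follows that $m_1(t)=1+O_\prec(d^{-1/2})$ and $m_2(t)\prec s^t$.

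We have $\Pi B^t\mathbf 1_k=B^t\mathbf 1_k-m_1(t)\mathbf 1_{J_1}/N$. For $t\le\tau-2$, this is within $O(n^{-1/2})$ of $E^t\mathbf 1_k$, which suffices by (4). For $t=\tau$, the vector $\bar BB^{\tau-1}\mathbf 1_k$ is within $O_\prec(s^\tau n^{-1/2})$ of $m_1(\tau-1)\mathbf 1_{J_1}/N$. The last remainder estimate of Lemma 5 then bounds the difference by $O_\prec(d^{-1/2}n^{-1/2})$, which again suffices. The bound on the inner product follows from $m_2(t)\prec s^t$ and (4).

(c) The vector $\tilde B^{\tau-1}\mathbf 1_k$ is supported on $I_2$ and sums to $1+O_\prec(d^{-1/2})$. Apply Lemma 5 and (4).

(d) A vertex at distance between $1$ and $R-1$ from $o$ has exactly one neighbour closer to $o$. At such a vertex,

$$B_2\omega\le\frac bd\big(\sqrt d+(1+o(1))q\sqrt d\big)\omega\le\rho\omega.$$

At more distant vertices $B_2\omega\le d^{-3}$. Since $\beta\le\rho\omega$, induction gives $B_2^m\beta\le\rho^{m+1}\omega$ for $m\le R-2$. For larger $m$, Lemma 5 bounds each entry by

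$$(0.6\rho)^m\|\beta\|_2+n^{-0.9}\|\beta\|_1=O(\rho^{m+1}d^{-3}).\qquad∎$$

## B Proof of Theorem 2

### B.1 Auxiliary lemmas

Call a field *small* if it is a sum $F'+F''$ with $\|F'\|_2\prec1$ and $\|F''\|_\infty\le n^{-0.4+o(1)}$. A field dominated pointwise by a small field is small. Every small field satisfies

$$\|F\|_\infty\prec1,\qquad\|Q|F|\|_\infty\prec d^{-1/2}.\tag{5}$$

Call $F$ *stable* if $\|F\|_\infty\prec1$ and, for each vertex $i$, there is a field $F^{[i]}$ that does not depend on the edges at $i$ and for which $F-F^{[i]}$ is small. The fields $F^{[i]}$ are defined on the whole probability space. The size bounds need only hold on the event under consideration, uniformly in $i$.

**Lemma 7.** *Products of stable fields, and their restrictions to fixed sets, are stable. If $F$ is stable, then so is $TF$, outside an additional event of probability $n^{-10}$.*

*Proof.* The first statement is immediate from (5). For the second, condition on everything except the edges at $i$. Bernstein's inequality gives $|(TF^{[i]})(i)|\le L\|F^{[i]}\|_\infty$ with failure probability $e^{-\Omega(L^2)}$. By (5), replacing $F^{[i]}$ by $F$ costs $O_\prec(1)$. Thus $\|TF\|_\infty\prec1$.

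Let $T^{[i]}$ be $T$ with row and column $i$ set to zero. Then

$$TF-T^{[i]}F^{[i]}=(TF)(i)\mathbf 1_i+F(i)\,T\mathbf 1_i+T^{[i]}(F-F^{[i]}).$$

This is small because $\|T\|=O(1)$ and $\|T\|_{\infty\to\infty}=O(\sqrt d)=n^{o(1)}$. ∎

Write $Z=(W,Y)$ and $|Z|=|W|+|Y|$. One step of the iteration is

$$Z\mapsto(BW,\tilde BY)+\mathcal N(Z),$$

where $\mathcal N$ collects the terms containing $\Gamma_k-I$. Let $K=d^{0.001}$. Call $Z$ *regular at time $t<\tau$* if, for all $k$ on the opposite side,

$$\|Z\|_\infty\le K\rho^t,\qquad|(BW)(k)|+|(\tilde BY)(k)|\le K\sigma_{t+1},\tag{6}$$

$$\lambda_{\min}(G)\ge\rho^{2t}/K,\qquad\|G_k-G\|\le K\rho^{2t}d^{-1/2}.\tag{7}$$

**Lemma 8.** *If $Z$ and $Z'$ are regular at time $t$, then*

$$|\mathcal N(Z)-\mathcal N(Z')|\le\eta_tQ|Z-Z'|,$$

*where $\eta_t=d^{-0.49}$ for $t\le\tau-2$ and $\eta_{\tau-1}=a$. Their successors differ pointwise by at most $P|Z-Z'|$.*

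*Proof.* By (7), $\|G_k^{-1}\|\le2K\rho^{-2t}$ and $\|\Gamma_k-I\|\le2K^2d^{-1/2}$. The identity

$$\Gamma_k-\Gamma_k'=\big(G-G'+\Gamma_k'(G_k'-G_k)\big)G_k^{-1}$$

and (6) give $\|\Gamma_k-\Gamma_k'\|\le8K^2\rho^{-t}(Q|Z-Z'|)(k)$. So the first claim holds with coefficient

$$2K^2d^{-1/2}+8K^3\sigma_{t+1}\rho^{-t},$$

which is at most $\eta_t$ by (4). The second claim follows from $B\le\tilde B+aQ$. ∎

### B.2 The induction

Define $Z_t^{[i]}$ by the same iteration, but reset the value at vertex $i$ to zero at every time, including time zero. This trajectory does not depend on the edges at $i$.

Fix $t<\tau$, and suppose that $Z_r$ and all $Z_r^{[i]}$ are regular for $r<t$. We show that at time $t$ they satisfy (6) and (7) with a fixed power of $L$ in place of $K$. This power is independent of $t$ and $K$, so the induction closes.

**Entrywise bounds.** Fix the graph. Let $\mathcal K$ be the set of initializations whose trajectories are regular before time $t$. The set is symmetric under $W_0\mapsto-W_0$, and $Z_t$ is odd under this map.

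For two initializations in $\mathcal K$, Lemma 8 gives $|Z_r-Z_r'|\le P^r|Z_0-Z_0'|$ for $r\le t$. Hence their values of $Z_t-(B^tW_0,\tilde B^tW_0)$ differ by at most

$$\sum_{r<t}P^{t-1-r}\,d^{-0.49}Q\,P^r|Z_0-Z_0'|\le\frac{t\,d^{-0.49}}a\,P^t|Z_0-Z_0'|.$$

By Lemma 5, each entry of this deviation is an odd Lipschitz function on $\mathcal K$, with constant $O_\prec(d^{-0.49}\sigma_t)$. Extend it to all initializations with the same constant, and take the odd part of the extension. The result has mean zero and agrees with the original function on $\mathcal K$.

Gaussian concentration now gives the first bound of Theorem 2 at time $t$, with failure probability $n^{-10}$. The same argument after one more multiplication gives

$$\|BW_t-B^{t+1}W_0\|_\infty+\|\tilde BY_t-\tilde B^{t+1}W_0\|_\infty\prec d^{-0.49}\sigma_{t+1}.\tag{8}$$

The entries of $B^rW_0$ and $\tilde B^rW_0$ are Gaussian with standard deviation $O(\sigma_r)$. This proves (6) for $Z_t$.

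**The global Gram matrix.** By the preceding bound, Lemma 5 and (4),

$$W_t=E^tW_0+O_\prec(d^{-0.1}\rho^t)$$

entrywise. The normalized Gram matrix of $E^tW_0$ has mean $N^{-1}\sum_{j\in J_1\cup J_2}\|E^t\mathbf 1_j\|_2^2$ times the identity. This scalar is $\succ\rho^{2t}$ by Lemma 6(a). Its entries have variance $O(\rho^{4t}/n)$. Chebyshev's inequality gives the first part of (7), with failure probability $n^{-1+o(1)}$.

**Local Gram matrices.** Lemma 8 gives

$$|Z_t-Z_t^{[i]}|\le\sum_{r\le t}|Z_r(i)|\,P^{t-r}\mathbf 1_i.\tag{9}$$

Since $|Z_r(i)|\prec\rho^r$, Lemma 5 shows that $\rho^{-t}(Z_t-Z_t^{[i]})$ is small. Thus $\rho^{-t}W_t$ is stable. For $w=W_t$ we have $G_k-G=d^{-1/2}T(ww^\top)(k)$, so Lemma 7 gives the second part of (7).

Finally, (5) and (9) transfer all four bounds to every $Z_t^{[i]}$. This completes the induction.

At time $\tau-1$ we now have $\Gamma_k=I+O_\prec(d^{-1/2})$. Together with (8), this proves the theorem at time $\tau$. The failure probabilities sum to $o(1)$. Lemma 8 also gives (9) at time $\tau$. ∎

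## C Proof of Theorem 3

### C.1 The state at time $\tau$

Let $\bar w_\ell$ be the mean of $W_0$ over $J_\ell$. Obtain $\gamma$ from $\Pi W_0$ by adding an independent copy of $\bar w_1$ to every entry in $J_1$. Then $\gamma$ is a standard Gaussian field on the columns, independent of $\bar w_1$ and the graph, and

$$W_0=\mathbf 1_{J_1}\bar w_1+\Pi\gamma.$$

Rotate $\mathbb R^2$ so that $\bar w_1=|\bar w_1|e_1$. This preserves the law of $\gamma$ and its independence. Define

$$\epsilon_0=\nu/|\bar w_1|,\qquad\epsilon_1=\epsilon_0/\sqrt d,\qquad y=s^\tau\bar w_2^{(2)}/\nu.$$

W.h.p., $\epsilon_0\asymp d^{-0.4}$, $\epsilon_1\asymp d^{-0.9}$ and $|y|\asymp d^{-2.2}$. Change basis to $u=(W_\tau^{(1)}/|\bar w_1|,\,W_\tau^{(2)}/\nu)$.

**Block 1.** By Theorem 2, Lemma 6(b) and Gaussian tail bounds, for $k\in I_1$ and odd $t\le\tau$,

$$W_t(k)=\bar w_1+(E^t\gamma)(k)+O_\prec(\delta\rho^t).\tag{10}$$

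Let $(\tilde x,\tilde z)$ be the restriction of $E^\tau\gamma/\nu$ to $I_1$. Then on $I_1$,

$$u=(1+\epsilon_0x,\ z),\qquad(x,z)=(\tilde x,\tilde z)+O_\prec(\delta).\tag{11}$$

The fields $x,z$ are stable. They are $O_\prec(1)$ by (11). By (9), they differ by a small field from the restriction of $(W_\tau^{[i]}-\bar w_1)/\nu$ to $I_1\setminus\{i\}$.

**Block 2.** Put $\zeta_r=(E^r\gamma^{(2)})(o)$. For $m=0,1,2,3$, define the fields

$$\lambda_m=\frac1\nu\sum_{\substack{r\le\tau\ \mathrm{odd}\\r<\tau+m}}\zeta_r\,B_2^{\tau+m-1-r}\beta,\qquad\Phi_m=d^{-2.2}+\rho^m\omega.$$

Lemma 6(d) gives

$$|\lambda_m|\prec\rho^m(\omega+d^{-3}),\qquad B_2\Phi_m=O(\Phi_{m+1})\quad(m\le2).\tag{12}$$

On block 2, the field $\Lambda_t=W_t-s^tY_t$ starts at zero and satisfies

$$\Lambda_{t+1}(k)=\Gamma_k\big((B_2\Lambda_t)(k)+\beta(k)W_t(o)\big).$$

Expand this recursion as a sum over walks. The walk weights are nonnegative, and the product of the matrices $\Gamma_k$ along each walk is $I+O_\prec(d^{-1/2})$. Substitute (10) for $W_t(o)$. Theorem 2 and Lemma 6(c) also give $Y_\tau=\bar w_2+O_\prec(d^{-0.4}n^{-1/2})$ on $I_2$. We obtain

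$$u=(y+\lambda_0)e_2+O_\prec(\delta\Phi_0)\qquad\text{on }I_2.\tag{13}$$

The first coordinate is $O_\prec(\epsilon_0\Phi_0)$ and is included in the error.

Write $\operatorname{avg}_S$ for an average over $S$, and set

$$\psi_1=\langle\beta,\lambda_1\rangle,\qquad\psi_2=a\psi_1+d\operatorname{avg}_{\mathcal H_2}\lambda_3.$$

**Lemma 9.** *W.h.p. the following hold.*

*(a) The averages of $\tilde x$, $\tilde z$ and $\tilde x\tilde z$ over $I_1$ are $O_\prec(n^{-1/2})$, and $\operatorname{avg}_{I_1}\tilde z^2\succ1$.*

*(b) The field $\tilde\xi=T(\tilde x\tilde z)$ has $\operatorname{avg}_{J_1}\tilde\xi\prec n^{-1/2}$ and $\operatorname{avg}_{J_1}\tilde\xi^2\succ1$.*

*(c) $|\psi_1|\asymp|\psi_2|\asymp1/d$.*

*Moreover, $\Pr(\psi_2y<0)=1/2+o(1)$.*

*Proof.* Fix the graph. The fields $\tilde x,\tilde z$ are independent centered Gaussians with a common covariance $\mathsf K$. Lemmas 5 and 6(a) give $\|\mathsf K\|\le4$ and $\mathsf K_{kk}\succ1$.

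An average of either field with independent weights of size $O_\prec(1)$ is therefore $O_\prec(n^{-1/2})$. This gives the upper bounds in (a) and (b), by conditioning on $\tilde x$ where needed and using $\|T\mathbf 1_{J_1}\|_\infty\prec1$. The average of $\tilde z^2$ has mean $\succ1$ and variance $O(1/n)$. This proves (a).

For $j\in J_1$,

$$\mathbb E\tilde\xi_j^2=\frac1d\sum_{k,l\in I_1}(A_{kj}-p)(A_{lj}-p)\mathsf K_{kl}^2.$$

The diagonal terms contribute $\succ1$. A term is negative only if exactly one of $k,l$ is adjacent to $j$, and such terms total $O(p)$. Thus $F=\sum_{J_1}\tilde\xi_j^2$ has mean $\succ N$. Its gradient in $\gamma$ has norm $O((\|\tilde x\|_\infty+\|\tilde z\|_\infty)\sqrt F)$, and $F=O(N\|\tilde x\|_\infty^2\|\tilde z\|_\infty^2)$. The Gaussian Poincaré inequality gives $\operatorname{Var}F\prec N$, which proves (b).

Each of $\psi_1,\psi_2$ has the form $\sum_{r\text{ odd}}\alpha_r\zeta_r$ with $\alpha_r\ge0$. Lemma 6(d) gives $\sum_r\alpha_r\rho^r\prec1/d$. Also, $\alpha_\tau\nu\ge a\|\beta\|_2^2\succ1/d$. The covariances

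$$\mathbb E\zeta_r\zeta_{r'}=\|E^{(r+r')/2}\mathbf 1_o\|_2^2$$

are nonnegative. By Lemma 6(a), both variables therefore have standard deviation $\asymp1/d$. They are Gaussian, so (c) follows.

Finally, $y$ is a positive multiple of $\langle\mathbf 1_{J_2},\gamma^{(2)}\rangle$. By Lemma 6(b), its correlation with $\psi_2$ is $O_\prec(d^{-0.1})$. This gives the last claim. ∎

### C.2 Two steps remove the noise

Both steps use the following identity. Let $w$ be the current field and let $S$ be the part of block 1 on its side. Put

$$\bar w=\operatorname{avg}_Sw,\qquad c=G^{-1}\bar w,\qquad g=\mathbf 1_S-c\cdot w.$$

Then $\sum_lg_lw_l=0$ and

$$c-e_1=G^{-1}\frac1N\sum_l\big(\mathbf 1_S(l)-w_l^{(1)}\big)w_l.\tag{14}$$

For the targets $\mathbf 1_S$, the least squares solution at $k$, multiplied by $G$, is exactly

$$\bar w+d^{-1/2}\Gamma_kT(gw)(k).\tag{15}$$

After each step we apply the change of basis

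$$w\mapsto\big(w^{(1)}/\bar w^{(1)},\ w^{(2)}-w^{(1)}\bar w^{(2)}/\bar w^{(1)}\big),\tag{16}$$

which sends $\bar w$ to $e_1$. In both applications this map is $I+O_\prec(\delta)$.

**Step $\tau+1$.** Take $w=u$. By (13), $|u|\prec1/d$ on $I_2$. By (11) and Lemma 9(a),

$$G_{11}=1+o(1),\qquad G_{12}\prec\delta,\qquad G_{22}\asymp1.\tag{17}$$

Lemma 7 gives $\Gamma_j=I+O_\prec(d^{-1/2})$. Equation (14) and Lemma 9(a) give $c-e_1=O_\prec(\delta\epsilon_0)$. So on $I_1$, the field $g/\epsilon_0$ equals $-x+O_\prec(\delta)$, and it is affine in $(x,z)$ with coefficients $O_\prec(1)$.

Define $\xi=T(\mathbf 1_{I_1}gu/\epsilon_0)$ on $J_1$. By Lemma 7, its coordinates are linear combinations of a bounded number of stable fields, with coefficients $O_\prec(1)$. On $I_2$ we have $|gu|\prec d^{-2}$. Hence (15) equals $\bar w+\epsilon_1(\xi+O_\prec(d^{-1/2}))$ on $J_1$.

Apply (16) and divide the second coordinate by $\epsilon_1$. The resulting field is

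$$v=(1+\epsilon_1x',\ z')\qquad\text{on }J_1.\tag{18}$$

Up to an entrywise error $O_\prec(d^{-1/2})$, both $x'$ and $z'$ are such combinations of stable fields. Since $\|T\|=O(1)$, the root mean square of $z'+\tilde\xi$ over $J_1$ is $O_\prec(\delta)$. Lemma 9(b) gives

$$\operatorname{avg}_{J_1}z'\prec\delta,\qquad\operatorname{avg}_{J_1}(z')^2\asymp1.\tag{19}$$

On $J_2$, the update (2) is $\Gamma_j((B_2u)(j)+\beta(j)u_o)$. By (11)–(13), after the same change of basis,

$$v^{(1)}\prec\Phi_1,\qquad v^{(2)}=\epsilon_1^{-1}\big(sy+\lambda_1+O_\prec(\delta\Phi_1)\big)\qquad\text{on }J_2.\tag{20}$$

In particular, $|v|\prec d^{-0.1}$ on $\mathcal H_2$, and $|v|\prec d^{-1.1}$ on the rest of $J_2$.

**Step $\tau+2$.** Take $w=v$. Equations (18)–(20) give (17) again. Lemma 7 on $J_1$ and the size bounds on $J_2$ give $\Gamma_i=I+O_\prec(d^{-0.2})$ for every row. By (14), $c-e_1=O_\prec(\epsilon_1)$. Hence $g=O_\prec(\epsilon_1)$ on all columns.

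On $J_1$, the field $gv/\epsilon_1$ is a quadratic polynomial in $(x',z')$ with coefficients $O_\prec(1)$. By Lemma 7, these columns contribute $O_\prec(\epsilon_1d^{-1/2})=O_\prec(d^{-1.4})$ to the second term of (15). A row other than $o$ has at most one neighbour in $\mathcal H$, by (G3). For such a row, $J_2$ contributes $O_\prec(\epsilon_1d^{-1.1})$.

Using also (12) and (20), the update (2) is

$$\begin{cases}\bar w+O_\prec(d^{-1.4})&\text{on }I_1\setminus\{o\},\\ \epsilon_1^{-1}\big((s^2y+\lambda_2)e_2+O_\prec(\delta\Phi_2)\big)&\text{on }I_2,\\ \bar w+O_\prec(\epsilon_1)+\epsilon_1^{-1}\big(\psi_1e_2+O_\prec(\delta/d)\big)&\text{at }o.\end{cases}$$

The last term at $o$ is $\Gamma_o\sum_j\beta(j)v_j$, which comes from the targets $a$ on $J_2$.

Apply (16) and multiply the second coordinate by $b\epsilon_1/(s^2y)$, whose magnitude is $\asymp d^{1.3}$. The new row field satisfies

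$$\begin{aligned}
u&=e_1+O_\prec(d^{-0.1})&&\text{on }I_1\setminus\{o\},\\
u&=\Big(O_\prec(d^{-1.1}),\ b+\frac{b\lambda_2}{s^2y}+O_\prec(\delta d^{2.2}\Phi_2)\Big)&&\text{on }I_2,\\
u_o&=(1+O_\prec(\delta),\ h_1),\qquad h_1=\frac{b\psi_1}{s^2y}(1+O_\prec(\delta)).
\end{aligned}\tag{21}$$

Here $|h_1|\asymp d^{1.2}$. By (12), rows at distance two from $o$ have norm $O_\prec(d^{0.2})$. All more distant rows equal $u_i^*+O_\prec(\delta)$.

### C.3 Two steps isolate the spike

We now use the least squares solutions with no further change of basis.

**Step $\tau+3$.** A column outside $\mathcal H$ has at most one neighbour at distance two from $o$. Its unnormalized Gram matrix has smallest eigenvalue $\Omega(d)$. Thus

$$v_j=v_j^*+O_\prec(\delta+d^{0.4}/d)=v_j^*+O_\prec(\delta).$$

For $j\in\mathcal H$, use the unknowns $v_j^{(1)}$ and $\phi_j=h_1v_j^{(2)}$. By (21), the matrix of the normal equations is $\begin{pmatrix}d&1\\1&1\end{pmatrix}$, with relative error $O_\prec(\delta)$ in each entry.

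For $j\in\mathcal H\cap J_1$, the right side is $(d,1)$ with the same relative error. For $j\in\mathcal H_2$, its first coordinate is $O_\prec(1)$ and its second is

$$a+\frac{d\,(B_2u^{(2)})(j)}{h_1}=a+\frac{d\lambda_3(j)}{\psi_1}+O_\prec(\delta).$$

Here we used (12), which also shows that this quantity is $O_\prec(1)$. Solving gives

$$(v_j^{(1)},\phi_j)=O_\prec(\delta)+\begin{cases}(1,\ 0)&j\in\mathcal H\cap J_1,\\(0,\ a+d\lambda_3(j)/\psi_1)&j\in\mathcal H_2.\end{cases}$$

In particular, $\operatorname{avg}_{\mathcal H_2}\phi=\psi_2/\psi_1+O_\prec(\delta)$ has magnitude $\asymp1$. Hence also $\operatorname{avg}_{\mathcal H_2}\phi^2\asymp1$.

**Step $\tau+4$.** A row $i\ne o$ has at most one neighbour in $\mathcal H$, and that neighbour has norm $O(1)$. Therefore $u_i=u_i^*+O_\prec(\delta)$.

For row $o$, use the features $(v_j^{(1)},\phi_j)$. After division by $d$, its Gram matrix is $\operatorname{diag}(1,\,q\operatorname{avg}_{\mathcal H_2}\phi^2)+O_\prec(\delta)$. Its right side is $(1,\,aq\operatorname{avg}_{\mathcal H_2}\phi)+O_\prec(\delta)$. So $u_o=(1+O_\prec(\delta),h)$, where

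$$h=h_1\left(\frac{a\operatorname{avg}_{\mathcal H_2}\phi}{\operatorname{avg}_{\mathcal H_2}\phi^2}+O_\prec(\delta)\right).$$

Thus $|h|\asymp d^{1.2}$, and $h$ has the sign of $\psi_2y$. Lemma 9 finishes the proof. ∎

## D Proof of Theorem 4

A row iterate is *normalized* if its averages over $I_1\setminus\{o\}$ and $I_2$ are $e_1$ and $be_2$. For such an iterate, write

$$u_o=h(\theta,1),\qquad\Delta_i=u_i-u_i^*\quad(i\ne o).$$

Put $b_1=1$ and $b_2=b$, and define

$$D_\infty=\max_\ell\max_{i\in I_\ell\setminus\{o\}}\|\Delta_i\|_{\max}/b_\ell,\qquad D_2^2=\sum_{i\ne o}|\Delta_i|^2.$$

Call the iterate *trapped* if

$$D_\infty\le d^{-0.08},\qquad|\theta|\le d^{-0.01},\qquad|h|\ge d^{1.1}.$$

A *round* consists of a column step, a row step, and the change of basis that restores normalization.

**Lemma 10 (One round).** *A round from a trapped iterate gives*

$$D_\infty^+\le\min\big\{D_\infty+O(d^{-0.16}),\ O((1+D_2)/\sqrt d)\big\},\qquad D_2^+\le D_2/2+O(1),$$

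$$\theta^+=\theta+O(d^{-0.16}),\qquad h^+=(1+O(d^{-0.16}))\Big(h-(1+o(1))\frac{qb^2d}a\Big).$$

*The objective decreases by $\Omega(d^3/h^2)$. Both estimates produced in the round have $(o,j)$ entry $(1+o(1))h$ for $j\in J_2\setminus\mathcal H$.*

*Proof.* **Columns.** For a column $j\in J_{\ell'}$, let $S_j$ be its unnormalized Gram matrix and $\hat v_j$ its least squares solution, both computed without row $o$. Put $\bar\Delta_j=d^{-1}\sum_{i\ne o}A_{ij}|\Delta_i|$. We have

$$\hat v_j-v_j^*=-S_j^{-1}\sum_{i\ne o}A_{ij}\Delta_i^{(\ell')}u_i.$$

The matrix $S_j$ is within $O(d\bar\Delta_j)$ of the diagonal Gram matrix of the vectors $u_i^*$. Therefore

$$(\hat v_j-v_j^*)^{(\ell)}=-b_\ell^{-1}\operatorname*{avg}_{i\in I_\ell\setminus\{o\},\,A_{ij}=1}\Delta_i^{(\ell')}+O(D_\infty\bar\Delta_j).\tag{22}$$

Every entry in (22) is at most $D_\infty+O(D_\infty^2)$ in magnitude, and is also $O(D_2/\sqrt d)$. The errors $\Delta_i$ sum to zero on each block. So by (G1) and (G2), the total $\ell_2$ norm in (22) is $O((d^{-1/2}+D_\infty)D_2)$.

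Outside $\mathcal H$ we have $v_j=\hat v_j$. For $j\in\mathcal H$, the Sherman–Morrison formula gives

$$v_j=\hat v_j+g_jS_j^{-1}u_o,\qquad g_j:=M_{oj}-u_o\cdot v_j=\frac{M_{oj}-u_o\cdot\hat v_j}{1+u_o^\top S_j^{-1}u_o}.$$

Here $S_j/d=\operatorname{diag}(1,qb^2)+O(d^{-0.08})$. Set $\chi=-qb^2d/h$, so that $|\chi|\le d^{-0.1}$. Then for $j\in\mathcal H$,

$$|v_j|=O(1),\qquad v_j^{(1)}=\mathbf 1_{J_1}(j)+O(d^{-0.01}),\qquad g_j=\chi\big(\mathbf 1_{J_2}(j)+O(d^{-0.01})\big).\tag{23}$$

**Ordinary rows.** Repeat the expansion (22) for a row $i\in I_\ell\setminus\{o\}$. To first order, coordinate $\ell'$ of its new error is $-b_\ell$ times the average of $(v_j-v_j^*)^{(\ell)}$ over its neighbours in $J_{\ell'}\setminus\mathcal H$. The remainder is $O(D_\infty)$ times the average size of the column errors at its neighbours outside $\mathcal H$.

In addition, the row may have one neighbour in $\mathcal H$, which contributes $O(1/d)$. Only $O(d^2)$ rows are affected, so these contributions have $\ell_2$ norm $O(1)$. Before normalization, the new errors thus satisfy the claimed bounds for $D_\infty^+$, and their $\ell_2$ norm is

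$$D'=O\big((d^{-1/2}+D_\infty)D_2+1\big).$$

Their block averages are $O(D'/\sqrt n)$, so the normalizing matrix is $I+O(D'/\sqrt n)$. This is $I+O(d^{-0.16})$, because $D_2=O(\sqrt nD_\infty)$. Normalization adds $O(D'/\sqrt n)$ to each error and $O(D')$ to their $\ell_2$ norm. The claims for $D_\infty^+$ and $D_2^+$ follow.

**The special row.** The change in $u_o$ is the least squares fit of the residuals $g_j$, $j\in\mathcal H$. Use the equivalent features $(v_j^{(1)},\,u_o\cdot v_j)$. By (23), they equal $(1,1)$ on $J_1$ and $(0,a)$ on $J_2$, up to $O(d^{-0.01})$. The design therefore has smallest singular value $\Omega(a\sqrt d)$.

The coefficients $(-\chi/a,\chi/a)$ fit every $g_j$ to within $O(|\chi|d^{-0.01}/a)$. The least squares coefficients differ from them by $O(|\chi|d^{-0.01}/a^2)=o(|\chi|)$. Hence the new row is

$$\Big(1+(1+o(1))\frac\chi a\Big)u_o-(1+o(1))\frac\chi a\,e_1.$$

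Applying the normalizing matrix gives the formulas for $h^+$ and $\theta^+$.

The fitted values on $\mathcal H_2$ change by $(1+o(1))\chi$. By orthogonality in least squares, the objective decreases by $\Omega(d\chi^2)$. Finally, $v_j=e_2+o(1)$ on $J_2\setminus\mathcal H$, which gives the claim about the estimated entries. ∎

Lemma 10 alone allows $\theta$ to drift over a long time. The objective rules this out. Let $f(U)$ be the minimum of (1) over $V$. It is invariant under changes of basis and does not increase from round to round.

**Lemma 11.** *If $D_2=O(1)$, $|\theta|\le1$ and $|h|\ge d^{1.1}$, then*

$$\frac{f(U)}{d^2}=s^2+\frac{(1-s^2)\theta^2}{\theta^2+q/s^2}+O_\prec(d^{-1/2}).$$

*Proof.* Without row $o$, the choice $v_j=v_j^*$ has total loss $O(dD_2^2)=O(d)$. Adding row $o$ raises the minimum loss of a column $j\in\mathcal H$ by exactly

$$\frac{(M_{oj}-u_o\cdot\hat v_j)^2}{1+u_o^\top S_j^{-1}u_o}.$$

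Now $\hat v_j=v_j^*+O(d^{-1/2})$ and $S_j/d=\operatorname{diag}(1,s^2/q)+O_\prec(d^{-1/2})$. So the increase is

$$d\,\frac{((\theta,1)\cdot v_j^*)^2}{\theta^2+q/s^2}+O_\prec(\sqrt d).$$

Summing over $\mathcal H$ with (G1) gives $d^2(\theta^2+q)/(\theta^2+q/s^2)+O_\prec(d^{3/2})$. This is the stated expression. ∎

*Proof of Theorem 4.* Normalize the iterate from Theorem 3. It then has $D_\infty\prec\delta$, $\theta\prec\delta$, $D_2\le\sqrt n$ and $|h|\asymp d^{1.2}$. We show by induction that the three trapping conditions persist.

*The size of the spike.* If $h\le-d^{1.1}$, Lemma 10 gives

$$-h^+\ge(1-O(d^{-0.16}))(d^{1.1}+d)\ge d^{1.1}.$$

If $h>0$, each round subtracts $O_\prec(d)$ and multiplies by $1+O(d^{-0.16})$. Starting from $h\asymp d^{1.2}$, we retain $h\ge d^{1.1}$ for $d^{0.15}$ rounds.

*The ordinary rows.* During the first $\lceil L\rceil$ rounds, $D_\infty$ grows by $O(Ld^{-0.16})$ and so remains $O_\prec(\delta)$. From then on $D_2=O(1)$. In all later rounds, $D_\infty=O(d^{-1/2})$.

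*The direction of the spike.* Likewise, $\theta\prec\delta$ during the first $\lceil L\rceil$ rounds. After that time, the successor of a trapped iterate satisfies the assumptions of Lemma 11. Compare its value of $f$ with the value after round $\lceil L\rceil$. Since $f$ does not increase and $1-s^2\ge1/L$, we get $\theta^2\prec\delta^2+d^{-1/2}$. This bound is uniform in time and implies $|\theta|\le d^{-0.01}$.

Thus the iterates remain trapped for $d^{0.15}$ rounds, and forever if $h<0$. Lemma 10 gives the lower bound on the estimated entries.

Suppose $h<0$. The objective is nonnegative and decreases by $\Omega(d^3/h^2)$ in each round. The sum of $h^{-2}$ over all rounds is therefore finite, so $h\to-\infty$. By Lemma 10, the entries $(o,j)$ with $j\in J_2\setminus\mathcal H$ tend to $-\infty$ as well. ∎

## E Other related work

Low-rank fitting with missing entries is known to have degenerate behaviour. Its infimum need not be attained [11], and discontinuities of the objective over subspaces can obstruct local search [12]. Theorem 1 shows that ALS reaches an obstruction of this kind under the standard assumptions: an incoherent and well-conditioned matrix, independent uniform sampling, and a random start.

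Positive results avoid the obstruction in different ways. For positive rank-one matrices, alternating minimization can be started from a positive vector [13]. With an incoherence penalty, positive semidefinite completion has no spurious local minima [14]. Without a penalty, gradient descent from a small initialization recovers positive semidefinite matrices [15]. Riemannian methods with a multiscale initialization attain near-optimal sample sizes [16]. None of these results covers Algorithm 1. In particular, a small initialization cannot help ALS, because its estimates do not depend on the scale of the start.
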